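# THE PRICE OF SHORTCUTS IN ESTIMATING A MULTIVARIATE MODE

Claude

*Autonomous unpublished manuscript*

The mode of a density on $E^k$, $k\ge2$, may be estimated by the center of a smallest ball or rectangle containing $r$ of $n$ observations. To shorten the search, Sager proposed trying only balls centered at observations, or only rectangles with two observations as opposite corners. We find the limit distributions of such estimates.

Suppose that the mode is nondegenerate, the density has three continuous derivatives near it, the leading bias is nonzero, and any bound on edge ratios is inactive. Over the range $n^{4/(k+4)}\log n\ll r\ll n$, the best rate of the full search is $n^{-2/(k+7)}$. Centered balls keep this rate if and only if $k\le7$, and two-point rectangles if and only if $k\le5$. In higher dimensions their best rates are $n^{-1/k}$ and $n^{-4/(4k+3)}$.

For the same densities and $1\ll r\ll n$, the smallest centered ball selects the observation of highest true density with probability tending to one if and only if $n^{4/(k+1)}\ll r\ll n^{1/2}$. Finally, for normal data and $r/n\to\alpha\in(0,1)$, the $(k+1)$-subset algorithm for the minimum volume ellipsoid, run over all subsets, has the cube root rate if and only if $k\le4$.

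*AMS subject classifications.* Primary 62G05, 62G20; Secondary 60G55, 62H12.

*Key words and phrases.* Mode, minimum volume set, nearest neighbors, elemental subsets, cube root asymptotics, Poisson limit.

**1. Introduction.** A small set which holds many observations should lie near the mode $\theta$ of their density $f$. Sager [12] accordingly estimated $\theta$ by a point of the smallest set, in a given class, that contains $r=r(n)$ of the $n$ observations. Since this set is hard to find, his last section offers two shortcuts. One tries only the $n$ balls or cubes centered at observations. The other tries only the *covers* of pairs, that is, the $k$-cells (axis-parallel rectangles) having two observations as opposite corners.

He argued that his convergence rate carries over to both. At a quadratic mode that rate is $n^{-1/(2k+4)}$ apart from a logarithm, which is too coarse to tell the methods apart. We ask when a shortcut gives essentially the same estimate as the full search, and what it gives when it does not.

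The full search is a cube root problem. See Chernoff [4] and Venter [17] for the line, Kim and Pollard [9] for the general method, and Davies [7] and Berthet and Einmahl [2] for minimum volume sets with $r$ proportional to $n$. The results we know on restricting the search for a mode are upper bounds. Dasgupta and Kpotufe [6] obtained the rate $n^{-1/(k+4)}$, up to logarithms, for centered balls; this is minimax when only two derivatives are assumed. Abraham, Biau and Cadre [1] showed that maximizing a smooth kernel estimate over the sample, instead of the whole space, moves the maximizer by at most about $(\log n/n)^{1/k}$. We know of no limit distribution for either of Sager's shortcuts, and of no later analysis of covers.

Two related ideas come from other problems. Hawkins and Olive [8] observed that the number of elemental fits limits the accuracy of resampling algorithms in regression. Tang, Banerjee and Kosorok [14] found three regimes for a cube root problem observed on a deterministic grid.

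For a shortcut, the grid of candidates is made from the same data that are used to judge them. Our main result, Theorem 3.1, shows that near the optimum the candidates nevertheless behave as a Poisson process independent of the Gaussian noise in the volumes. Depending on the spacing of that process, the shortcut agrees with the full search, or minimizes a Gaussian field over Poisson points, or has a limit law in which the Gaussian noise plays no part.

Under the assumptions of Section 2, the error of the center has exact order $n^{-e}$, with $e$ as follows. The first column assumes a nonzero leading bias and uses the best $r$ with $n^{4/(k+4)}\log n\ll r\ll n$.

| Method | Smooth mode, $r/n\to0$ | Standard normal, $r/n\to\alpha\in(0,1)$ |
|---|---|---|
| Full search | $\frac2{k+7}$ | $\frac13$ |
| Centered balls or cubes | $\min\{\frac2{k+7},\frac1k\}$ | $\min\{\frac13,\frac1k\}$ |
| Covers of pairs | $\min\{\frac2{k+7},\frac4{4k+3}\}$ | $\min\{\frac13,\frac2{2k+1}\}$ |
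| Ellipsoids from all $(k+1)$-subsets | not treated | $\min\{\frac13,\frac{2(k+1)}{k^2+3k-2}\}$ |

Thus for $k\ge6$ the $\binom n2$ covers do worse than the $n$ centered cubes, although they come from a more flexible class. The last row is the exhaustive version of the algorithm of Rousseeuw and Leroy [11].

Section 2 expands the volume near its minimum, Section 3 proves the limit theorem, and Section 4 treats the particular methods. There we also show that for $k\ge8$ and suitable $r$, centered balls identify the observations of highest true density in the correct order. This yields an asymptotic confidence polytope for $\theta$ without estimating any derivatives.

**2. Local behavior of the volume.** Throughout, $k\ge2$ is fixed, $\lambda$ is Lebesgue measure, and $c$ denotes positive constants which may change. We write $a_n\ll b_n$ for $a_n/b_n\to0$. A random sequence has *exact order* $a_n$ if it is $O_p(a_n)$ and is not $o_p(a_n)$ along any subsequence. Ties are broken in any measurable way.

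DEFINITION 2.1. Let $B$ be the closed ball or axis-parallel cube of volume one centered at the origin. For $z=(x,A)$, with $x\in E^k$ and $A$ a symmetric matrix of trace zero, put
$$S(z,v)=x+v^{1/k}e^AB .$$
This set has center $x$ and volume $v$. We consider the following classes, in which $z$ has dimension $d$:

- balls or cubes: $A=0$ and $d=k$;
- $k$-cells: $B$ is the cube, $A$ is diagonal, and $d=2k-1$;
- ellipsoids: $B$ is the ball and $d=(k^2+3k-2)/2$.

DEFINITION 2.2. The sample $X_1,\dots,X_n$ and the sequence $r$ satisfy one of two sets of assumptions.

*Case M.* We have $\sup_{|x-\theta|>\eta}f(x)<f(\theta)$ for every $\eta>0$. The density is $C^3$ near $\theta$, and $H=-\nabla^2f(\theta)/f(\theta)$ is positive definite. Also $n^{4/(k+4)}\log n\ll r\ll n$.

*Case N.* The density is standard normal, $\theta=0$, and $r/n\to\alpha\in(0,1)$.

As in [12], long and thin sets may be excluded by confining $A$ to a closed set. We require that the matrix $A_0$ of Lemma 2.1 be interior to that set. For $k$-cells with edge ratio at most $\beta$, this means $\beta^2>\max H_{ii}/\min H_{ii}$, where $H$ is the identity in Case N.

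Put
$$h=\{r/(nf(\theta))\}^{1/k},\qquad \delta=(rh^4)^{-1/3}.$$
In both cases $h$ is bounded, $rh^4/\log n\to\infty$, and $r^{-1/2}=h^2\delta^{3/2}$. We work with the rescaled observations $Y_i=(X_i-\theta)/h$. The number $N(S)$ of them in $S$ has mean $r\mu(S)$, where $\mu$ has density
$$f(\theta+hy)/f(\theta)=1-h^2q_n(y).$$
Let $\hat v(z)$ be the least $v$ with $N(S(z,v))\ge r$. Let $v_n(z)$ be the least $v$ with $\mu(S(z,v))\ge1$, and put $V_n=(v_n-1)/h^2$.

LEMMA 2.1. (a) *$V_n$ converges in $C^2$ on compact sets to a function $V$ which is even in $x$. This function has a unique minimum $z_0=(0,A_0)$, with positive definite Hessian $J$.*

(b) *For every $M>0$ there is a compact set $\mathcal K$ such that, for large $n$, $\mu(S(z,1+Mh^2))\le1-ch^2$ for all $z\notin\mathcal K$.*

(c) *The minimizer $z_n=(x_n,A_n)$ of $V_n$ tends to $z_0$. The point $\bar\theta_n=\theta+hx_n$ equals $\theta$ in Case N. In Case M it is $\theta+h^2(b+o(1))$, where*
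$$b=\frac{\kappa}{2f(\theta)}H^{-1}\nabla\operatorname{tr}(e^{2A_0}\nabla^2f)(\theta),\qquad\kappa=\int_Bu_1^2\,du .$$

PROOF. In Case M, $q_n\to\frac12y'Hy$ in $C^2$ on compact sets. The equation for $v=v_n(z)$ reads
$$V_n(z)=v\int_Bq_n(x+v^{1/k}e^Au)\,du,\qquad v=1+h^2V_n(z).$$
The implicit function theorem gives $C^2$ convergence to $V=\frac12x'Hx+\frac\kappa2\operatorname{tr}(He^{2A})$. On diagonal matrices of trace zero, the last term is coercive with positive definite Hessian. For ellipsoids, a smooth change of variables turns it into a multiple of $\operatorname{tr}e^C$, with $C$ symmetric of trace zero. This has a unique nondegenerate minimum at $C=0$.

In Case N, convergence again follows from the implicit function theorem. It remains to see that, at each fixed volume, the normal probability has a unique nondegenerate maximum at $z=0$. The centered ball $S_0$ is a level set $\{f\ge f_0\}$. An ellipsoid $S$ of equal volume therefore loses probability $\int_{S\triangle S_0}|f-f_0|$, which is positive for $z\ne0$ and at least $c|z|^2$ for small $z$.

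A $k$-cell with center $x$ and half-edges $s_i$ has log probability $\sum\log\{\Phi(x_i+s_i)-\Phi(x_i-s_i)\}$. Each term is even in $x_i$, with a unique nondegenerate maximum at $x_i=0$. There its derivative in $\log s_i$ is $1/\int_0^1e^{s_i^2(1-u^2)/2}du$, which itself has a negative derivative. Since $\sum\log s_i$ is fixed, (a) follows.

For (b), let $|z|\to\infty$ with $v$ bounded. Then $S(z,v)$ becomes thin or moves away, so its volume within any fixed ball tends to zero. In Case N this gives $\mu(S(z,v))\to0$. In Case M we have $q_n(y)\ge c\min(|y|^2,h^{-2})$. Hence for large $\mathcal K$ and $n$, the average of $q_n$ over $S(z,1+Mh^2)$ exceeds $M+1$, which gives (b).

Parts (a) and (b) give $z_n\to z_0$, and in Case N we have shown that $z_n=0$. In Case M the first order condition in $x$ is
$$\int_B\nabla f(\bar\theta_n+hv^{1/k}e^{A_n}u)\,du=0 .$$
By Taylor's formula, $\nabla f(\bar\theta_n)+\frac12\kappa h^2\nabla\operatorname{tr}(e^{2A_0}\nabla^2f)(\theta)=o(h^2)$, and (c) follows. ∎

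Write $\bar v=v_n(z_n)$ and $v_0=\lim\bar v$. Let $a_n$ be the derivative of $\mu(S(z_n,v))$ at $v=\bar v$. It has a positive limit. For $s,t\in E^d$,
$$a_n^{-2}\delta^{-1}\mu\{S(z_n+\delta t,\bar v)\,\triangle\,S(z_n+\delta s,\bar v)\}\to\|t-s\|_* .\tag{2.1}$$
Here $\|t\|_*$ is a positively weighted integral, over the boundary of $S(z_0,v_0)$, of the absolute first order normal displacement caused by $t$. It is a norm, since every $t\ne0$ moves the boundary.

Let $W$ be the continuous centered Gaussian process with $W(0)=0$ and $E(W(t)-W(s))^2=\|t-s\|_*$. Put
$$Z^\gamma(t)=\tfrac12t'Jt+\gamma^{3/2}W(t).$$
Almost surely this process tends to infinity with $|t|$. Its minimizer is unique, because a continuous Gaussian process with nondegenerate increments almost surely cannot attain its minimum twice [9, Lemmas 2.5 and 2.6].

The next lemma adapts the method of [9] to our setting.

LEMMA 2.2. *Let $\sigma\to0$ and $\delta/\sigma\to\gamma\in[0,\infty)$, and put*
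$$Z_n(t)=\frac{\hat v(z_n+\sigma t)-\hat v(z_n)}{h^2\sigma^2}.$$

(a) *$Z_n\Rightarrow Z^\gamma$ for uniform convergence on compact sets.*

(b) *$Z_n(t)\ge c\min(|t|^2,\sigma^{-2})-O_p(1)$, uniformly in $t$.*

(c) *For a fixed integer $j$, replacing $r$ by $r+j$ in the definition of $\hat v$ changes $\hat v(z_n+\sigma t)$ by $o_p(h^2\sigma^2)$, uniformly for bounded $t$.*

PROOF. Put $\xi=N/r-\mu$. Our sets form a Vapnik–Chervonenkis class, and we use two standard consequences.

- The relative deviation inequality [3, Theorem 5.1] gives $\xi(S)=O_p((\log n/r)^{1/2})=o_p(h^2)$, uniformly over members with $\mu(S)\le1$.
- If the members of a subclass differ from a fixed set $S_0$ only within a set $U$, then $E\sup|\xi(S)-\xi(S_0)|\le c(\mu(U)/r)^{1/2}$ [16, Theorem 2.14.1].

Fix $M>V(z_0)$ and take $\mathcal K$ from Lemma 2.1(b). On compact sets of $(z,v)$ with $v>0$, the derivative of $\mu(S(z,v))$ in $v$ is bounded away from zero and Lipschitz, uniformly in $n$. The two inequalities therefore give
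$$P\{\hat v>1+Mh^2\text{ off }\mathcal K\}\to1,\qquad\sup_{\mathcal K}|\hat v-v_n|=O_p(r^{-1/2}).\tag{2.2}$$

Almost surely, the number of observations on the boundary of any member is bounded by a constant. So $\mu+\xi=1+O(1/r)$ at $S(z,\hat v(z))$. Uniformly on $\mathcal K$, it follows that
$$\hat v(z)-v_n(z)=-a_n^{-1}\xi(S(z,\hat v(z)))+O_p(r^{-1/2}|z-z_n|+r^{-1}).\tag{2.3}$$

Write $w=(z,v)$, $w_n=(z_n,\bar v)$ and $\Delta(w)=h^{-2}\{\xi(S(w))-\xi(S(w_n))\}$. The sets with $|w-w_n|\le R$ differ from $S(w_n)$ within a shell of volume $O(R)$. The expected supremum of $|\Delta|$ over them is thus $O(\delta^{3/2}R^{1/2})$. Summing over $R=2^i\delta$ gives, uniformly on compact sets,
$$|\Delta(w)|\le O_p(1)\,\delta(\delta+|w-w_n|).\tag{2.4}$$
Consequently, for $z_n+\sigma t\in\mathcal K$,
$$\big|Z_n(t)-\sigma^{-2}\{V_n(z_n+\sigma t)-V_n(z_n)\}\big|\le O_p(1)\,\frac\delta\sigma\Big(\frac\delta\sigma+|t|\Big).$$
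Since $V_n(z)-V_n(z_n)\ge c|z-z_n|^2$ on $\mathcal K$, this and (2.2) prove (b). They also prove (a) when $\gamma=0$.

For $\gamma>0$, consider the empirical process $\delta^{-2}\Delta(w_n+\delta\,\cdot)$ on a compact set. Each observation contributes at most $(rh^2\delta^2)^{-1}=h^2\delta\to0$. The shell bound shows that the envelope has bounded total second moment, and that the variance of an increment is at most a constant times its length. By the central limit theorem for changing classes [16, Theorem 2.11.22], the process is asymptotically equicontinuous and Gaussian.

For bounded $t$ we have $\hat v(z_n+\sigma t)-\bar v=o_p(\delta)$. Hence (2.3) becomes
$$\hat v(z)=v_n(z)-a_n^{-1}\xi(S(z,\bar v))+o_p(h^2\sigma^2),\qquad z=z_n+\sigma t.\tag{2.5}$$
Together with (2.1), this proves (a). By (2.4), the expansion (2.5) also holds when $\gamma=0$. Replacing $r$ by $r+j$ only alters the $O(1/r)$ term that led to (2.3). So (2.5) remains valid, which proves (c). ∎

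**3. Limit distributions for shortcuts.** The full search minimizes $\hat v(z)$. Denote its result by $\hat z_n$, and the corresponding center in the original coordinates by $\theta_n$.

DEFINITION 3.1. A *shortcut of order $p$* is a symmetric measurable rule which assigns to $p$ points either a member of the class or nothing. It is applied to every $p$-subset $I$ of the sample, giving sets $S(z_I,v_I)$ in the rescaled coordinates.

- A *rigid* shortcut selects the smallest of these sets that contains at least $r$ observations.
- An *inflated* shortcut selects the smallest of the sets $S(z_I,\hat v(z_I))$.

The selected parameter is $\hat z_n'$, and the center in the original coordinates is $\theta_n'$. They are arbitrary if no set qualifies.

Centered balls are inflated, and covers are rigid. To view the candidates at scale $\sigma$, put
$$\zeta_I=\frac{z_I-z_n}\sigma,\quad D=d\qquad\text{(inflated)},$$
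$$\zeta_I=\zeta_I(v)=\Big(\frac{z_I-z_n}\sigma,\frac{v_I-v}{h^2\sigma^2}\Big),\quad D=d+2\qquad\text{(rigid)},$$
where $v$ is a reference volume.

DEFINITION 3.2. A sequence $\varepsilon\to0$ is the *resolution* of the shortcut if the following hold for every sequence $\sigma\to0$ with $\sigma\ge\varepsilon$, every nonrandom sequence $v\to v_0$, and every bounded box $G$. Here $L_n=(\sigma/\varepsilon)^D$.

(a) The expected number of $I$ with $\zeta_I\in G$ is $L_n(\lambda(G)+o(1))$.

(b) The expected number of pairs $I\ne I'$ with $I\cap I'\ne\emptyset$ and $\zeta_I,\zeta_{I'}\in G$ is $o(L_n^2)$.

THEOREM 3.1. *In Case M or Case N, consider a shortcut with resolution $\varepsilon$.*

(a) *$(\hat z_n-z_n)/\delta$ converges in distribution to the minimizer of $Z^1$. If $\varepsilon\ll\delta$, then $\hat z_n'-\hat z_n=o_p(\delta)$.*

(b) *Suppose $\delta/\varepsilon\to\gamma<\infty$. Let $\Pi$ be a unit rate Poisson process independent of $W$, on $E^d$ in the inflated case and on $E^d\times[0,\infty)$ in the rigid case. Then $(\hat z_n'-z_n)/\varepsilon$ converges in distribution to the $t$ attaining*
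$$\min_{t\in\Pi}Z^\gamma(t)\quad\text{(inflated)},\qquad\min_{(t,u)\in\Pi}\{Z^\gamma(t)+u\}\quad\text{(rigid)}.$$

*In each limit the center component is nondegenerate.*

PROOF. Conditions like those of Definition 3.2 are known to give Poisson limits [13]. We also need independence from $Z_n$. In the rigid case we must, moreover, use the random reference volume $\hat v=\hat v(z_n)$, whose fluctuations may be much larger than the window $h^2\sigma^2$. Both points are handled by deleting the points of one candidate, as in the Chen–Stein method.

LEMMA 3.1. *Let $\sigma\ge\varepsilon$ be as in Lemma 2.2. Retain each subset $I$ independently with probability $\pi_n$, where $\pi_nL_n\to\tau\in(0,\infty)$. Then the retained points $\zeta_I(\hat v)$ converge, jointly with $Z_n$, to a Poisson process of rate $\tau$ on the whole space which is independent of $Z^\gamma$.*

PROOF. We treat the rigid case; for the inflated case omit the reference volumes. Let $\phi\ge0$ be Lipschitz with compact support. Let $\Psi$ be a bounded Lipschitz functional of a path on $\{|t|\le M\}$. With $\omega_I$ the retention indicators, put
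$$T=\sum_I\omega_I\phi(\zeta_I(\hat v)),\qquad\ell_n(s)=E\,\Psi(Z_n)e^{-sT}.$$
A superscript $I$ means that a quantity is computed after deleting the observations in $I$, with $r$, $h$ and $z_n$ unchanged.

Let $\Omega_I$ be the event that $|\hat v^I-v_0|\le\eta_n$ and that adding or deleting at most $p$ further points changes $\hat v^I(z)$ by at most $\eta_nh^2\sigma^2$ whenever $|z-z_n|\le M\sigma$. This event does not depend on the observations in $I$. All the volumes involved lie between those which the full sample gives for the counts $r-p$ and $r+2p$. By (2.2) and Lemma 2.2(c), $P(\bigcap_I\Omega_I)\to1$ if $\eta_n\to0$ slowly enough.

The conditions of Definition 3.2 hold uniformly for $|v-v_0|\le2\eta_n$, since they hold along every sequence. Conditioning on the observations outside $I$ therefore shows that
$$\sum_I\omega_I1_{\Omega_I}1\{\zeta_I(\hat v^I)\in G\}$$
has bounded mean for each box $G$. On $\Omega_I$ we have $|\zeta_I(\hat v)-\zeta_I(\hat v^I)|\le\eta_n$. Hence the number of retained points $\zeta_I(\hat v)$ in any box is $O_p(1)$. By exchangeability, the chance that one of their subsets meets a given $I$ tends to zero. Thus, for fixed $I$,
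$$T^I=T+o_p(1),\qquad\Psi(Z_n^I)=\Psi(Z_n)+o_p(1).\tag{3.1}$$

Fix $s>0$ and consider $-\ell_n'(s)=E\,\Psi(Z_n)Te^{-sT}$. Since $Te^{-sT}$ is bounded, we may insert $1_{\Omega_I}$ in each term of the factor $T$ at a cost $o(1)$. We may then replace $\hat v$ by $\hat v^I$ in that term at a total cost $O(\eta_n)$. By symmetry, for a fixed $I$,
$$-\ell_n'(s)=\int\Psi(Z_n)e^{-sT}\,dQ_n+o(1),\qquad dQ_n=\tbinom np\,\omega_I1_{\Omega_I}\phi(\zeta_I(\hat v^I))\,dP .$$
By condition (a), $Q_n$ has bounded mass. It is also bounded by a constant multiple of $P$ on events determined by the reduced sample and its retention indicators.

Next consider retained subsets $I'\ne I$ which meet $I$ and contribute to $T$. On the support of $Q_n$, both $\zeta_I(\hat v^{I\cup I'})$ and $\zeta_{I'}(\hat v^{I\cup I'})$ then lie in a fixed box. The reference volume $\hat v^{I\cup I'}$ is within $2\eta_n$ of $v_0$ there, and it is independent of the observations in $I\cup I'$. By condition (b), the $Q_n$-integral of the number of such $I'$ is $\pi_n^2\,o(L_n^2)=o(1)$.

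The number of contributing subsets disjoint from $I$ is tight under $Q_n$, and deleting $I$ moves each of their points by at most $\eta_n$. Hence, in $Q_n$-measure,
$$T=\phi(\zeta_I(\hat v^I))+T^I+o(1),\qquad\Psi(Z_n)=\Psi(Z_n^I)+o(1).$$
Integrate first over $\omega_I$ and the observations in $I$, using condition (a), and then apply (3.1). This gives
$$-\ell_n'(s)=\tau\Big(\int\phi e^{-s\phi}\,d\lambda\Big)\ell_n(s)+o(1).$$

The error is bounded on each interval $[s_0,1]$ with $s_0>0$. Tightness of $T$ makes $\ell_n(s_0)-\ell_n(0)$ uniformly small for small $s_0$. Solving the differential equation, we obtain
$$\ell_n(1)=E\Psi(Z_n)\exp\Big\{-\tau\int(1-e^{-\phi})\,d\lambda\Big\}+o(1).$$
The second factor is the Laplace functional of the Poisson process, and the lemma follows. ∎

We return to the theorem. After subtracting $\hat v$ and dividing by $h^2\sigma^2$, an inflated candidate at $t$ has volume $Z_n(t)$. A rigid candidate at $(t,u)$ has volume $u$, and it qualifies exactly when $u\ge Z_n(t)$.

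For (a), take $\sigma=\delta$. By Lemma 2.2 and uniqueness of the limiting minimizer, all sequences which minimize $Z_n$ to within $o_p(1)$ converge jointly to that minimizer. This covers the full search.

If $\varepsilon\ll\delta$, then $L_n\to\infty$ and Lemma 3.1 applies with every $\tau$. So each fixed open box contains a candidate with probability tending to one. Now $Z_n$ is asymptotically equicontinuous, and its minimizer and minimum are tight. Covering a large compact set by finitely many small boxes, we find a qualifying candidate of volume at most $\min Z_n+o_p(1)$. The selected candidate is therefore an approximate minimizer of $Z_n$, which proves (a).

For (b), take $\sigma=\varepsilon$ and $\pi_n=1$. In the limit of Lemma 3.1, almost surely the best qualifying point is unique and no point of the rigid process lies on the graph of $Z^\gamma$. Lemma 2.2(b) confines the selected candidate to a compact set with probability close to one. The continuous mapping theorem therefore applies. In the rigid case, the map $(t,u)\mapsto(t,u-Z^\gamma(t))$ preserves Lebesgue measure and gives the stated form.

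The limits in (b) are absolutely continuous, since a Poisson process avoids any given null set. For (a), note that $J$ is block diagonal, say with blocks $J_1,J_2$, because $V$ is even in $x$. Put
$$g(x)=\min_A\{\tfrac12A'J_2A+W(x,A)\},$$
where $A$ is regarded as a vector. The limiting center minimizes $\frac12x'J_1x+g(x)$ and is symmetrically distributed. If it were degenerate, it would be $0$, and so $g(x)-g(0)\ge-\frac12x'J_1x$. Since $g$ is continuous with stationary increments, we would have $|g(x)-g(y)|\le c|x-y|^2$, and $g$ would be constant. This contradicts uniqueness of the minimum of $\frac12A'J_2A+W(x,A)$ when $x$ is restricted to two points. ∎

COROLLARY 3.1. *In Case N, $\theta_n'-\theta$ has exact order $\max(h\delta,h\varepsilon)$. In Case M with $b\ne0$, it has exact order $\max(h\delta,h\varepsilon,h^2)$. The same holds for $\theta_n$ with $h\varepsilon$ omitted.*

PROOF. Pass to subsequences along which the ratios of these terms converge, and apply Theorem 3.1 and Lemma 2.1(c). ∎

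REMARKS. Since $h\delta\asymp(nh^{k+1})^{-1/3}$, the full search has order $n^{-1/3}$ in Case N. In Case M with $b\ne0$, its best order is $n^{-2/(k+7)}$, attained at $r\asymp n^{7/(k+7)}$.

When $\gamma=0$, the limits in Theorem 3.1(b) are explicit. Let $C$ be the volume of $\{t:\frac12t'Jt\le1\}$. The Poisson void probabilities give the densities
$$\exp\{-C(\tfrac12t'Jt)^{d/2}\}\quad\text{(inflated)},\qquad\int_{t'Jt/2}^\infty\exp\Big\{-\frac{Cu^{1+d/2}}{1+d/2}\Big\}\,du\quad\text{(rigid)}.$$

**4. Some special shortcuts.** We begin with balls or cubes centered at observations. Here $\theta_n'$ maximizes a nearest neighbor density estimate over the sample. The condition $b\ne0$ says that the Laplacian of $f$ has nonzero gradient at $\theta$.

THEOREM 4.1. *In Case M or Case N, centered balls and cubes have resolution $\varepsilon=r^{-1/k}$. Theorem 3.1(a) applies to them if $r\ll n^{4/(k+1)}$, and Theorem 3.1(b) applies with $\gamma=0$ if $r\gg n^{4/(k+1)}$.*

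*In Case M with $b\ne0$, the best order of $\theta_n'-\theta$ is $n^{-2/(k+7)}$ for $k\le7$ and $n^{-1/k}$ for $k\ge8$. In Case N the exact order is $n^{-\min(1/3,1/k)}$.*

PROOF. The expected number of $Y_i$ in $x_n+\sigma G$ is $r\sigma^k(\lambda(G)+o(1))$, and condition (b) of Definition 3.2 is vacuous. Moreover,
$$h\varepsilon=(nf(\theta))^{-1/k},\qquad(\delta/\varepsilon)^{3k}\asymp n^4/r^{k+1},\qquad(h/\varepsilon)^k\asymp r^2/n.\tag{4.1}$$
Now apply Corollary 3.1. ∎

Let $X_{(1)},X_{(2)},\dots$ be the observations in decreasing order of $f(X_i)$. An estimate confined to the sample can do no better, in terms of density, than $X_{(1)}$. The next theorem says when it finds this point.

THEOREM 4.2. *Let $f$ be as in Case M with $b\ne0$, and assume only $1\ll r\ll n$. For centered balls or cubes, $P(\theta_n'=X_{(1)})\to1$ if and only if*
$$n^{4/(k+1)}\ll r\ll n^{1/2}.\tag{4.2}$$
*Such sequences exist exactly when $k\ge8$.*

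*Under (4.2), whether or not $b=0$, the following hold for every fixed $j$. The centers of the $j$ smallest sets are $X_{(1)},\dots,X_{(j)}$, in that order, with probability tending to one. Their convex hull has diameter $O_p(n^{-1/k})$ and contains $\theta$ with probability tending to*
$$1-2^{1-j}\sum_{i=0}^{k-1}\binom{j-1}i.\tag{4.3}$$

PROOF. Suppose first that we are in Case M, with $\delta/\varepsilon\to\gamma<\infty$ and $h/\varepsilon\to\rho<\infty$. By Lemma 3.1, the points $(X_i-\bar\theta_n)/(h\varepsilon)$ converge to a Poisson process $\Pi$. In the limit, the volumes order these points by $\frac12t'Ht+\gamma^{3/2}W(t)$. The density orders them by $(t+\rho b)'H(t+\rho b)$. In both orderings the first $j$ points are tight.

By (4.1), condition (4.2) means $\gamma=\rho=0$, and it implies the range of $r$ in Case M. The two orderings then agree. The first $j$ points of $\Pi$ have independent, centrally symmetric directions in general position. For such points, Wendel's theorem [18] gives (4.3) as the probability that their convex hull contains the origin.

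For necessity we may argue along subsequences. Within Case M there are three ways for (4.2) to fail.

1. Both $\gamma$ and $\rho$ are finite and one is positive. The two orderings then have different first points with positive probability. For $\gamma>0$ this is because $W$ has nondegenerate increments and is independent of $\Pi$. For $\gamma=0$ it is because $\rho b\ne0$.
2. We have $\gamma<\infty$ and $\rho=\infty$. Then $n^{1/k}|\theta_n'-\theta|\to\infty$ in probability, while $X_{(1)}-\theta=O_p(n^{-1/k})$.
3. We have $\gamma=\infty$. Then $X_{(1)}=\theta+o_p(h\delta)$, while $\theta_n'$ has nondegenerate fluctuations of order $h\delta$.

It remains to consider $r\le n^{4/(k+4)}\log^2n$. Let $S$ be the smallest set centered at $X_{(1)}$ that contains $r$ observations, and let $S'$ be its translate centered at $X_{(2)}$. The probability content of $S$ is $(r/n)(1+O_p(r^{-1/2}))$. With probability tending to one, the region $\{f\ge f(X_{(2)})\}$, whose content is $O_p(1/n)$, lies inside $S\cap S'$.

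Condition on $X_{(1)}$, $X_{(2)}$ and $S$. Apart from one boundary point, the counts in $S\setminus S'$ and $S'\setminus S$ are independent binomial variables with small success probabilities. The two regions have equal volume. Hence the means are of order $r^{1-1/k}\to\infty$, and their ratio is $1+O_p(h^2+r^{-1/2})$. In the present range, $r^{1-1/k}(h^4+r^{-1})\to0$, so the difference of the means is negligible against the standard deviations.

By the central limit theorem, the interior of $S'$ contains more than $r$ observations with probability tending to $\frac12$. On this event $\theta_n'\ne X_{(1)}$. ∎

For example, when $k=8$ and (4.2) holds, the convex hull of the best 24 centers has limiting coverage $0.953$.

We turn to covers. A cover cannot be resized, so its two corners must supply nearly the right volume as well as the right center and shape.

THEOREM 4.3. *In Case M or Case N, the $k$-cell covers of pairs have resolution $\varepsilon=(Cr^2h^2)^{-1/(2k+1)}$ for a constant $C>0$.*

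*In Case M with $b\ne0$, the best order of $\theta_n'-\theta$ is $n^{-2/(k+7)}$ for $k\le5$ and $n^{-4/(4k+3)}$ for $k\ge6$. In Case N the exact order is $n^{-1/3}$ for $k=2$ and $n^{-2/(2k+1)}$ for $k\ge3$.*

PROOF. Each $k$-cell is the cover of $2^k$ ordered pairs, and the map from a pair to $(z,v)$ is a local diffeomorphism. Near $(z_0,v_0)$, the density of $(z_I,v_I)$ is therefore $(r/n)^2$ times a function converging uniformly to a positive continuous limit. The expected number of covers with $\zeta_I\in G$ is thus
$$Cr^2\sigma^{2k-1}\cdot h^2\sigma^2\,(\lambda(G)+o(1)).$$
This is condition (a), with $D=2k+1$.

Suppose two such covers share an observation. That observation lies within $O(\sigma)$ of a corner of $S(z_n,v)$, which has probability $O(r\sigma^k/n)$. Given its position, each partner must lie within $O(\sigma)$ of the opposite corner, and also in a layer of thickness $O(h^2\sigma^2)$ determined by the volume. This has probability $O(rh^2\sigma^{k+1}/n)$. The expected number of overlapping pairs is therefore
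$$O(r^3h^4\sigma^{3k+2})=O\big(L_n^2/(r\sigma^k)\big).$$
Since $r\sigma^k\ge r\varepsilon^k\asymp(rh^{-2k})^{1/(2k+1)}\to\infty$, condition (b) holds.

We have $h\varepsilon\asymp(n^2h)^{-1/(2k+1)}$, which settles Case N. In Case M the exact order is
$$\max\{(nh^{k+1})^{-1/3},\ (n^2h)^{-1/(2k+1)},\ h^2\}.$$
The first two terms decrease in $h$. Balancing each against the third gives $n^{-2/(k+7)}$ and $n^{-4/(4k+3)}$, and the minimum over $h$ is the larger of these. The second is larger exactly when $k\ge6$. It is then attained at $r\asymp n^{(2k+3)/(4k+3)}$, which lies in the range of Case M. ∎

The algorithm of [11] for the minimum volume ellipsoid is an inflated shortcut of order $k+1$. It takes the center from the mean of the subset, and takes $e^{2A}$ proportional to the covariance matrix of the subset.

THEOREM 4.4. *For a nonsingular normal distribution and $r/n\to\alpha\in(0,1)$, let this algorithm use all $\binom n{k+1}$ subsets. If $k\le4$, its center and shape differ from those of the minimum volume ellipsoid by $o_p(n^{-1/3})$. If $k\ge5$, the error of its center has exact order*
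$$n^{-2(k+1)/(k^2+3k-2)},$$
*and after standardization Theorem 3.1(b) applies with $\gamma=0$.*

PROOF. By affine equivariance we may assume Case N. The mean of a subset is normal and is independent of its covariance matrix, which has a Wishart density. So $z_I$ has a positive continuous density at $z_n=0$, and condition (a) holds with $\varepsilon\asymp n^{-(k+1)/d}$.

For condition (b), let $y_1,\dots,y_{k+1}$ have mean $\bar y$ and shape $A$, both $O(\sigma)$. The vectors $e^{-A}(y_i-\bar y)$ sum to zero and have scalar covariance matrix, so they form a regular simplex. Hence
$$y_i=|y_1|u_i+O(\sigma(1+|y_1|))$$
for some regular simplex $u_1,\dots,u_{k+1}$ inscribed in the unit sphere.

For $2\le i\le k$, the first $i-1$ vertices of such a simplex confine $u_i$ to a sphere of dimension $k-i$. This sphere depends on them in a Lipschitz way. Given $y_1,\dots,y_{i-1}$, the admissible $y_i$ therefore have probability $O(\sigma^i(1+|y_1|)^k)$. The last point is fixed to within $O(\sigma)$ by the mean, which has probability $O(\sigma^k)$. These exponents add to $2+\dots+k+k=d$.

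If two subsets share $j$ observations, $1\le j\le k$, list the shared ones first. Put $m_j=j(j+1)/2-1$. Since $|y_1|$ has all moments, both subsets give points in $G$ with probability $O(\sigma^{2d-m_j})$. The expected number of such pairs is $O(L_n^2n^{-j}\sigma^{-m_j})$. This is $o(L_n^2)$ for $\sigma\ge\varepsilon$, because
$$\frac{m_j}j\le\frac{k+1}2-\frac1k<\frac{k+2}2-\frac2{k+1}=\frac d{k+1}.$$

Finally, $(k+1)/d>\frac13$ for $k\le4$ and $(k+1)/d<\frac13$ for $k\ge5$. Theorem 3.1 completes the proof. ∎

The loss for centered balls comes from reporting a single center. The same $n$ searches contain enough information to improve on the full search in every dimension. We borrow the device of averaging good candidates, which Croux and Haesbroeck [5] used for ellipsoids.

THEOREM 4.5. *In Case M, let $\theta_n''$ be the mean of the centers of the $r$ smallest centered balls, or cubes. Then*
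$$\theta_n''-\theta=O_p\big((nh^{k+2})^{-1/2}+h^2\big).$$
*For $r\asymp n^{6/(k+6)}$ this is $O_p(n^{-2/(k+6)})$.*

PROOF. Put $K(s)=\{x:V_n(x)\le s\}$ and choose $s_n$ with $\mu(K(s_n))=1$. By Lemma 2.1, $K(s_n)$ tends to an ellipsoid, and the derivative of $\mu(K(s))$ is bounded away from zero and infinity near $s_n$. The sets are nested, so $N(K(s))/r=\mu(K(s))+O_p(r^{-1/2})$ uniformly there.

Apply (2.2) with $M>\lim s_n$. On $\mathcal K$, the function $(\hat v-1)/h^2$ differs from $V_n$ by $O_p(\delta^{3/2})$. Elsewhere it exceeds $M$ with probability tending to one. Hence, for some $\eta=O_p(\delta^{3/2})$, the selected observations include all those in $K(s_n-\eta)$ and lie in $K(s_n+\eta)$. Their mean in the rescaled coordinates is therefore
$$\int_{K(s_n)}y\,d\mu+O_p(\delta^{3/2}).$$

Since $f$ is $C^3$, we have $V_n=V+O(h)$ on compact sets. So $K(s_n)$ is within $O(h)$ of an ellipsoid centered at the origin, and the integral is $O(h)$. Multiplying by $h$ and using $h\delta^{3/2}\asymp(nh^{k+2})^{-1/2}$ gives the result. ∎

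The rate $n^{-2/(k+6)}$ is the minimax rate for a mode when the density has three derivatives [15].
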